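# A Short Consistency Proof for Inferring Prediction Strategies from Ergodic Stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract:** Can an experimenter tell how an observer predicts by watching her guesses? Uppal, Ferdinand and Marzen stated that maximum likelihood recovers the strategy of infinitely many identical observers, and sketched a proof by counting equations. We give a short, complete proof for binary stimuli that are stationary, ergodic and of infinite Markov order. A long-run regression slope separates the three types of observer and fixes the complexity penalty of the n-gram average observer. The first trial then fixes the parameter ratio of either n-gram observer; for the argmax observer, this uses the convention that an order competes only once it has data. The weights of a generalized linear model are also recovered. The remaining part of the original claim, that the argmax observer's complexity penalty is determined too, is false, and we give an ergodic counterexample.

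**Keywords:** sequence learning; Bayesian observers; identifiability; ergodic processes

## 1. Introduction

Bayesian observers are a standard description of how people learn to predict. A standing objection is that such descriptions are flexible enough to fit almost any behavior [1]. It is therefore worth knowing when different prediction strategies must produce different data.

Uppal, Ferdinand and Marzen [2] posed this question for sequence learning. They considered a generalized linear model (GLM) and two n-gram observers built on the Markov chain inference of Strelioff et al. [3]. Their Theorem 1 says that, given an infinite-order stimulus and infinitely many identical observers, maximum likelihood returns the true strategy up to a rescaling of the n-gram parameters. It rests on a lemma, presented as a sketch, which compares the strategies' formulas and argues that finitely many parameters can almost never satisfy infinitely many equations. We know of no other proof.

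In this paper, we read the strategy off the predictions instead. For a stationary ergodic stimulus, we measure the long-run weight that an observer gives to the information arriving from lag $k$. For distant lags, a GLM gives weight zero and an n-gram average observer gives a weight strictly between zero and one. An argmax observer who imitated either would have to give weight one. The n-gram ratios come from the first trial, under the start-up convention of Section 2.2.

This proves every part of the theorem but one. Ref. [2] also asserts that the argmax observer's complexity penalty is determined once the rescaling is specified. We show that this is false. The counterexample is not needed for the proof.

## 2. Background

### 2.1. The Experiment

As in Ref. [2], the symbols $s_t$ are binary. We take the stimulus to be stationary and ergodic, as the large-time analysis there presupposes, and extend it to negative times. Some such assumption is needed: a source that emits only zeros with probability one half can hide all the lag weights of a GLM. We assume no mixing, continuity or positivity.

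Write $\overleftarrow{s}_t^R=s_{t-R+1}\dots s_t$. On trial $t\ge1$, the observer has seen $s_1,\dots,s_t$ and guesses 1 with probability $p_t$. With infinitely many identical observers, a candidate strategy $O'$ with probabilities $p'_t$ has average log likelihood

$$\mathcal L_T(O')=\sum_{t=1}^T\big[p_t\log p'_t+(1-p_t)\log(1-p'_t)\big].\tag{1}$$

### 2.2. The Observers

Let $n_t(w,s)$ be the number of times that the word $w$ is followed by the symbol $s$ in $s_1\dots s_t$. Put $n_t(w)=n_t(w,0)+n_t(w,1)$ and

$$f_t(w)=\frac{c+n_t(w,1)}{2c+n_t(w)},\tag{2}$$

with $f_t(w)=1/2$ when $n_t(w)=0$. Let $0<\beta\le1$ and $\gamma>0$. The strategies in Lemma 1 of Ref. [2] are the following.

- **GLM.** Here $p_t=\sigma(b_0+b_1s_t+\dots+b_\ell s_{t-\ell+1})$ for $t\ge\ell$, where $\sigma$ is the sigmoid and $\ell$ is any finite number. We set $b_i=0$ for $i>\ell$.
- **n-gram average.** Here $\alpha>0$, $c=\alpha/\beta$ and $p_t=\sum_{R\ge0}\pi_Rf_t(\overleftarrow{s}_t^R)$, where the weights $\pi_R\propto e^{-\gamma2^R}$ sum to one.
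- **n-gram argmax.** Here $\alpha\ge1$, $c=(\alpha-1)/\beta$ and $p_t=f_t(\overleftarrow{s}_t^{R_t})$. The order $R_t$ is the least maximizer of the unnormalized log posterior below, in which $B$ is the beta function:

$$\Lambda_t(R)=-\gamma2^R+\sum_{|w|=R}\log\frac{B(\alpha+\beta n_t(w,0),\,\alpha+\beta n_t(w,1))}{B(\alpha,\alpha)}.\tag{3}$$

In both n-gram cases, $c$ is the reciprocal of the ratio $\phi$ of Ref. [2]. Recovering $\alpha$ and $\beta$ up to the rescaling means recovering $c$.

Ref. [2] does not say how to treat an order that has no data yet. We let the orders $R<t$ compete in Equation (3), these being the orders for which a transition has been observed. In particular, $R_1=0$.

### 2.3. Memory and Entropy

Regard $\mu_R=P(s_{t+1}=1\mid\overleftarrow{s}_t^R)$ as a function of the past, and let $\Delta_k=\mu_k-\mu_{k-1}$ be the correction supplied by lag $k\ge1$. The tower property of conditional expectation gives

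$$E[\mu_R\Delta_k]=\begin{cases}E[\Delta_k^2],&R\ge k,\\0,&R<k.\end{cases}\tag{4}$$

More generally, $\Delta_k$ is orthogonal to every function of the last $k-1$ symbols.

Call lag $k$ *informative* if $E[\Delta_k^2]>0$. The stimulus has *infinite order* if infinitely many lags are informative. Equivalently, the nonincreasing conditional entropies $h_R=H[s_{t+1}\mid\overleftarrow{s}_t^R]$ are not eventually constant. The entropy rate $h=\lim h_R$ is then less than $\log2$.

Besides the ergodic theorem and standard entropy inequalities, the proof uses one classical result.

**Entropy estimation theorem** (Ornstein and Weiss [4]; see [5], Theorem II.3.5). *For a stationary ergodic source with $h>0$, suppose that $r(n)\to\infty$ and $r(n)\le(\log n)/h$. Then the entropy of the empirical distribution of overlapping words of length $r(n)$ in $s_1\dots s_n$, divided by $r(n)$, tends to $h$ almost surely.*

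## 3. Results

Throughout, the stimulus is stationary, ergodic and of infinite order. We first show that an argmax observer cannot have a persistent bias. We then prove the consistency theorem, and finally explain why it omits the argmax penalty.

### 3.1. An Argmax Observer Cannot Keep Erring in One Direction

We need times at which the recent trials resemble the whole experiment. We find them by pigeonholing entropy over scales, a known device; compare Tao [6] and, closer to our use, Gekhtman et al. [7].

**Lemma 1.** *For each integer $K\ge2$, there is a sequence of pairs $(n,r)$ with $n\to\infty$, $r=o(n)$ and $r-\log_2n\to\infty$ along which the following holds almost surely. The total variation distance between the empirical distributions of $\overleftarrow{s}_t^r$ over $1\le t\le Kn$ and over $(K-1)n<t\le Kn$ tends to zero.*

**Proof.** Choose $\theta<1$ with $h<\theta\log2$. Given $r$, let $H(n)$ be the expected entropy of the empirical distribution of $\overleftarrow{s}_t^r$ over $1\le t\le n$. By concavity, $H(n)\le H[s_1,\dots,s_r]=rh+o(r)$ for all $n$. For $n_0=\lceil2^{\theta r}\rceil$, the entropy estimation theorem and bounded convergence give $H(n_0)\ge rh-o(r)$. This last bound is trivial if $h=0$.

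The number of scales $n=K^in_0$ below $2^{(1+\theta)r/2}$ grows linearly in $r$. By telescoping, one of them has $H(Kn)-H(n)\le o(1)$. By stationarity, this difference is the expected mean Kullback–Leibler divergence of the empirical distributions in $K$ consecutive windows of length $n$ from their average. Pinsker's inequality gives the claim in probability, and hence almost surely along a subsequence. □

From now on, fix a string in which only possible words occur, every word has its correct limiting frequency, and Lemma 1 holds for all $K$. Almost every string qualifies, and these conditions do not involve the observer. Call $t$ a *$w$-trial* if the past at time $t$ ends in the word $w$.

**Lemma 2.** *For every argmax observer and every possible word $z$,*

$$\liminf p_t\le P(1\mid z)\le\limsup p_t,$$

*where the limits run over the $z$-trials.*

**Proof.** By Stirling's formula, $\Lambda_t(R)/t\to-\beta h_R$ for each fixed $R$. Every order is therefore eventually beaten by a larger one, as is familiar for such estimators [8]. The sum in Equation (3) is nonpositive, so $\gamma2^{R_t}\le-\Lambda_t(0)=O(t)$. Thus

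$$R_t\to\infty,\qquad R_t\le\log_2t+O(1).\tag{5}$$

Suppose that $v\in[0,1]$ and $p_t\le v$ on all late $z$-trials. By the symmetry between the two symbols, it suffices to show that $P(1\mid z)\le v$. Put $S_t(w)=n_t(w,1)-v\,n_t(w)$. By Equation (2), $S_t(w)\le c$ whenever $w$ is the context $\overleftarrow{s}_t^{R_t}$ used on a late $z$-trial $t$.

Take $(n,r)$ from Lemma 1 and let $T=Kn$. Consider the contexts used on the $z$-trials in $(T-n,T]$. By Equation (5), for large $n$ they all end in $z$ and have length at most $r$. Discard those that have another as a proper suffix, and call the remaining set $W$. It has at most $n$ words, and no past ends in two of them. Each $w\in W$ had $S_t(w)\le c$ at some time in the window, and each trial increases at most one of these quantities, by at most one. Hence

$$\sum_{w\in W}S_T(w)\le(c+1)n.$$

Every $z$-trial in the window is a $w$-trial for some $w\in W$. By Lemma 1, so are all but $o(T)$ of the $z$-trials up to $T$. Therefore $S_T(z)\le(c+1)T/K+o(T)$. Dividing by $T$ gives

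$$P(z)\big(P(1\mid z)-v\big)\le(c+1)/K,$$

and $K$ is arbitrary. □

### 3.2. A Slope and the First Trial Reveal the Strategy

**Theorem 1.** *Let the binary stimulus be stationary, ergodic and of infinite order. For almost every string, the following holds simultaneously for every true strategy $O$ and every candidate $O'$ defined as in Section 2.2. We have $\mathcal L_T(O')\le\mathcal L_T(O)$ for all $T$. The inequality is strict for all large $T$ unless $O'$ is of the same type as $O$ and has*

- *the same weights, if $O$ is a GLM;*
- *the same $c$ and $\gamma$, if $O$ is an n-gram average observer;*
- *the same $c$, if $O$ is an n-gram argmax observer.*

**Proof.** As in Ref. [2], $\mathcal L_T(O)-\mathcal L_T(O')$ is a sum of Kullback–Leibler divergences, one for each trial. It is nonnegative, and it is positive for all large $T$ unless $p'_t=p_t$ for every $t$. Assume, then, that the two strategies always agree.

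*The slope.* For a GLM or an average observer, $p_t$ differs by $o(1)$ from a fixed function $g$ of the past. For a GLM, $g$ is its defining formula. For an average observer, $g=\sum_R\pi_R\mu_R$, since $f_t(w)\to P(1\mid w)$ for each possible word. In both cases, $g$ is a uniform limit of functions of finitely many symbols. Hence, for each informative $k$, the long-run regression slope of the predictions on $\Delta_k$ is

$$a_k:=\lim_{T\to\infty}\frac{\sum_{t\le T}p_t\,\Delta_k(\overleftarrow{s}_t^k)}{\sum_{t\le T}\Delta_k(\overleftarrow{s}_t^k)^2}=\frac{E[g\Delta_k]}{E[\Delta_k^2]}.$$

We evaluate it using Section 2.3.

- For a GLM, $a_k=0$ whenever $k>\ell$.
- For an average observer, $a_k=\sum_{R\ge k}\pi_R\in(0,1)$.
- Suppose that an argmax observer makes the same predictions as one of these. By Lemma 2, $P(1\mid z)$ lies between the infimum and supremum of $g$ over pasts ending in $z$. Hence $\mu_R\to g$ uniformly, and Equation (4) gives $a_k=1$, contradicting the previous two cases.

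There are arbitrarily large informative lags, so $O$ and $O'$ are of the same type. For an average observer, the slope also determines $\gamma$, because

$$\frac{a_k}{1-a_k}=\frac{\sum_{R\ge k}e^{-\gamma(2^R-2^k)}}{\sum_{R<k}e^{\gamma(2^k-2^R)}}$$

is strictly decreasing in $\gamma$.

*The first trial.* At $t=1$, only the empty context has data. Thus $|p_1-\frac12|$ equals $1/(4c+2)$ for an argmax observer and $\pi_0/(4c+2)$ for an average observer. Since $\gamma$ determines $\pi_0$, this gives $c$ in both cases.

*The GLM weights.* If two GLMs agree, the difference of their affine forms vanishes on every possible word. If it had a nonzero lag coefficient, we could solve for the most recent symbol involved in terms of finitely many earlier ones. The stimulus would then have finite order. So the lag weights agree, and therefore so does $b_0$. □

### 3.3. The Argmax Penalty Cannot Always Be Recovered

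In Ref. [2], rescaling an argmax observer is accompanied by a prescribed shift in $\gamma$, and $\gamma$ is said to be determined up to that shift. In particular, two indistinguishable argmax observers with the same $\alpha$ and $\beta$ would have the same $\gamma$. This cannot be added to Theorem 1.

**Proposition 1.** *There are a stationary, ergodic, infinite-order binary stimulus and an interval $\Gamma$ of positive length with the following property. With probability at least $1/2$, all argmax observers with $\alpha=\sqrt2$, $\beta=1$ and $\gamma\in\Gamma$ have the same $p_t$ on every trial.*

The stimulus reveals its memory in rare bursts. Each burst moves the posterior so abruptly that all these observers change order on the same trial. The construction is in Appendix A.

## 4. Discussion

The proof never solves the equations that match one type of strategy to another. The type is decided by whether a slope is zero, one or in between. Only the two bounds in Equation (5) are needed about the long-run choice of order. In particular, we do not assume that two argmax observers choose the same order on late trials, as the comparison in Ref. [2] does.

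The start-up convention enters only through $R_1=0$. If orders without data are also allowed to compete, the argument for the argmax ratio requires $p_1\ne1/2$. This is automatic when $\gamma>\log2$, because $\Lambda_1(0)\ge-\gamma-\log2$ while $\Lambda_1(R)\le-2\gamma$ for $R\ge1$. For that variant, we have not identified the argmax ratio when $p_1=1/2$. All the other conclusions hold unchanged.

Finally, the theorem concerns exact guess probabilities, and so infinitely many observers. It gives no bound on the number of participants or trials that a real experiment would need.

## Appendix A. Proof of Proposition 1

We build the stimulus as a limit of Markov chains, in the manner of Ryabko [9]. The comparison of orders uses the usual penalized-likelihood estimates; compare Ref. [10]. Throughout, $\alpha=\sqrt2$, $\beta=1$ and $\gamma\in[1,2]$.

**The sources.** Call $1^j0$ a block of type $j\ge0$. Given numbers $\delta_j,\epsilon_j\in(0,1/2]$, let $P_J$ be the stationary concatenation of blocks with these rules.

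- A block of type $j\ge1$ is followed by type 0 with probability $\delta_j$, and otherwise by type $j$.
- After a block of type 0, toss independent coins with success probabilities $\epsilon_1,\dots,\epsilon_J$. The next type is the largest successful index, or 0 if there is none.

The cycles between blocks of type 0 are independent and identically distributed. If $\sum_jj\epsilon_j/\delta_j<\infty$, their mean length is finite even for $J=\infty$. Then $P_\infty$ is stationary and ergodic, and $P_J(w)\to P_\infty(w)$ for every word $w$.

Put $u_j=1^{j-1}01^{j-1}$. For $2\le j\le J$, both $0u_j$ and $1u_j$ are possible. The first is always followed by 0 and the second by 1. Hence $P_\infty$ has infinite order. For finite $J$, the last $2J$ symbols reveal the previous block and the current partial block, so $P_J$ has order at most $2J$.

**The posterior.** Dropping the subscript $t$, Stirling's formula gives

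$$\Lambda(R)=-\gamma2^R+\sum_{|w|=R,\ n(w)>0}\big[\lambda(w)-\kappa(w)+O(1)\big],\tag{A1}$$

where

$$\lambda(w)=\sum_sn(w,s)\log\frac{n(w,s)}{n(w)},\qquad\kappa(w)=\alpha\log(n(w)+1)-(\alpha-\tfrac12)\log\big(\min_sn(w,s)+1\big).$$

Note that $\frac12\log(n(w)+1)\le\kappa(w)\le\alpha\log(n(w)+1)$.

Fix $J\ge2$, $k=2J$ and $\eta>0$, and fix all parameters of $P_J$ except $\epsilon_J$. There are constants $C$ and $T$, independent of $\epsilon_J$, such that the following hold with $P_J$-probability at least $1-\eta$.

(a) For all $R$, $-\log P_J(s_1\dots s_R)\le2R+C$.

(b) At all times, for every $w$ of length $R\ge k$, the quantity $\lambda(w)$ exceeds the true log likelihood of the transitions from $w$ by at most $4R+4\log\log(n(w)+3)+C$.

(c) For $t\ge T$, each word of length at most $k+1$ that is possible under $P_{J-1}$ has count at least $t/C$.

Statement (a) is a union bound. For (b), the symbols following $w$ are independent coin flips with some bias $q$. The excess is $nD(\hat q_n\|q)$, where $n=n(w)$ and $\hat q_n$ is their empirical mean. The maximal Chernoff inequality gives

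$$P\big(\exists n\ge2^i:\ 2^iD(\hat q_n\|q)\ge y\big)\le2e^{-y}.$$

Take $y=2R+2\log(i+1)+C'$, apply this on $2^i\le n<2^{i+1}$, and sum over $i$ and $w$.

Statement (c) is the strong law for cycles. It is uniform in $\epsilon_J$ because the cycle lengths have bounded second moments, and each word in question is produced by boundedly many cycles with probability bounded below.

We now work on this event. No implied constant depends on $\epsilon_J$, and we enlarge $T$ as needed.

**High orders lose.** Equation (A1) gives $-\Lambda(0)=O(t)$ uniformly over strings. As in Equation (5), we therefore need only consider $k<R\le\log_2t+O(1)$. By (a), the sum of $\lambda$ at order $R$ exceeds that at order $k$ by at most $2R+C$ plus the excesses in (b).

For each word $v$ of length $k$, mark its most frequent left extension $w$ of length $R$. Since $n(v)\le R+2^Rn(w)$ and $n(w,s)\le n(v,s)$, we have $\kappa(w)\ge\kappa(v)-O(R)$. The marked words, together with the terms $\kappa(v)$, thus contribute at most $O(R+\log\log t)$ to $\Lambda(R)-\Lambda(k)$.

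Each unmarked word contributes at most $O(R)-\frac14\log(n(w)+1)$. Only $O(\rho^R)$ words occur, for some $\rho<2$, because $1^{J+1}$ is impossible. The unmarked words include all extensions of either $00^k$ or $10^k$, so their counts total at least $t/C-R$. Consequently,

$$\Lambda(R)-\Lambda(k)\le O(R\rho^R)-(2^R-2^k)+O(\log\log t)-\tfrac14\log t.$$

The first two terms have a sum bounded above in $R$. Hence $R_t\le k$ for $t\ge T$.

**Low orders lose.** Let $2\le j\le J$, $a=n(0u_j)$ and $b=n(1u_j)>0$. An order $R<2j$ cannot separate these two contexts, whose successors are opposite. Its maximized log likelihood is therefore smaller than that of order $2j$ by at least $b\log(1+a/b)$. By Equation (A1),

$$\Lambda(2j)-\Lambda(R)\ge b\log(1+a/b)-\alpha4^j\log t-O(1).$$

The first term increases with $b$, and $a\ge t/C$. So the difference is positive for $t\ge T$ once $b\ge m:=\lceil\alpha4^J\rceil+1$. Taking $j=J$, and then $j=J-1$ together with (c), we obtain for $t\ge T$:

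$$R_t=k\ \text{ once }n_t(1u_J)\ge m;\qquad R_t\in\{k-2,k-1,k\}\ \text{ if }J\ge3.\tag{A2}$$

**The first stage.** Give all parameters of $P_2$ the value $1/2$. By Equation (A2), there is a time $T'$ after which, with probability greater than $1/2$, every $\gamma\in[1,2]$ always selects order 4. Only finitely many values of $\gamma$ produce a tie between orders on a string of length at most $T'$. Choose an interval $\Gamma\subset[1,2]$ avoiding them.

Let $A$ be the event that all $\gamma\in\Gamma$ select the same order on every trial. Then $P_2(A)>1/2$.

**The inductive stage.** Suppose that $J\ge3$ and $P_{J-1}(A)>1/2$. Choose $\delta_J$ so small that the first block of type $J$ is followed by $m$ more with probability at least $1-\eta$. Let $\tau$ be the time just before this burst.

As $\epsilon_J\to0$, we have $\tau\to\infty$ in probability. By using the same coins, the string up to $\tau$ can be coupled to a $P_{J-1}$ string with probability tending to one. The observers therefore agree up to $\tau$ with probability at least $P_{J-1}(A)-o(1)$. By Equation (A2), they also agree after the first $m+1$ blocks of the burst.

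During those blocks, only the orders $R\in\{k-2,k-1,k\}$ compete. Let $d_R$ and $e_R$ count the words of length $R$ that have, respectively, one and two possible successors under $P_{J-1}$. Apply Equation (A1) with (c), and with (a) and (b) for the coupled $P_{J-1}$ string. This gives

$$\Lambda_\tau(R)=\log P_{J-1}(s_1\dots s_\tau)-\big(\alpha d_R+\tfrac12e_R+o(1)\big)\log\tau.$$

Each of the boundedly many trials in these blocks adds $\log\frac{\alpha+n(w,s)}{2\alpha+n(w)}$ to the score, where $w$ is the current context and $s$ the new symbol. Every count is either bounded or of order $\tau$, so this increment is $O(1)$ or $-\log\tau+O(1)$. On these trials, therefore,

$$\Lambda_t(R)-\Lambda_t(R')=\big(\alpha(d_{R'}-d_R)+i/2+o(1)\big)\log\tau$$

for an integer $i$ that does not depend on $\gamma$.

The numbers $d_R$ are strictly increasing over these orders. Indeed, every word with a forced successor has a left extension with a forced successor, and $0^{R-J+1}1^{J-1}$ has two. Since $\alpha$ is irrational, the coefficient of $\log\tau$ is bounded away from zero when $R\ne R'$. For large $\tau$, the ranking of the three orders is thus the same for all $\gamma\in\Gamma$.

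It follows that $P_J(A)\ge P_{J-1}(A)-O(\eta)-o(1)$. Taking $\eta$ small, and then $\epsilon_J\le2^{-J}\delta_J$ small, keeps $P_J(A)>1/2$.

**The limit.** Agreement through trial $t$ depends only on $s_1,\dots,s_t$, so it has $P_\infty$-probability at least $1/2$. Letting $t\to\infty$ gives $P_\infty(A)\ge1/2$. On $A$, the observers share both $c$ and $R_t$, and hence $p_t$. □
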